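# Learning Diffusions on Implicit Manifolds from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion on a data manifold can be reconstructed from a point cloud, but the known guarantees for general manifolds require a number of samples exponential in the intrinsic dimension $d$. We show that this is unnecessary when the diffusion mixes fast. Suppose its ambient coefficients are Lipschitz and its invariant law satisfies a log-Sobolev inequality, with constants independent of dimension. Then, at any fixed relative accuracy, polynomially many samples in $d$ determine the invariant law, the tangent spaces, the drift and the law of the paths, whatever the ambient dimension. For Brownian motion, a bound on the reach can replace the Lipschitz condition, and $d^{\mathrm{poly}(1/\varepsilon)}$ samples give accuracy $\varepsilon$. We also prove that the exponent must grow as $\varepsilon\to0$, that the mixing assumption cannot be dropped, and that walks on the point cloud need exponentially many samples. Finally, statistical query algorithms need exponentially many queries or exponentially small tolerance, even on flat tori. Fast mixing thus removes the statistical curse of dimensionality, while a computational obstruction remains.

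## 1 Introduction

Many datasets in $\mathbb R^n$ are modelled by a law $\mu$ on an unknown manifold $\mathcal M$ of dimension $d\ll n$. The natural stochastic dynamics on such data is the reversible diffusion of $\mu$. In ambient coordinates it solves

$$dX_t=b(X_t)\,dt+\sqrt2\,\Gamma(X_t)\,dB_t, \tag{1}$$

where $\Gamma(x)$ projects onto the tangent space and $b$ is the generator applied to the coordinates. Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai (2026) estimate $b$ and $\Gamma$ from a proximity graph on $N$ samples. They call the result an implicit manifold-valued diffusion and study its limit as $N\to\infty$. They identify the curse of dimensionality as an obstacle and suggest that neural surrogates might overcome it.

The obstacle appears fundamental. Unless $N$ is exponential in $d$, a typical point of $\mathcal M$ has no sample near it, so there is nothing from which to estimate a tangent space locally. Moreover, exponentially many samples are necessary for fitting general manifolds of bounded reach (Narayanan and Mitter, 2010).

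We show that fast mixing, in the form of the log-Sobolev inequality used in the analysis of Langevin sampling, removes this barrier. The contributions are as follows.

- **Polynomial sample complexity.** The diffusion (1) can be learned to fixed relative accuracy from $d^{O(1)}$ samples, independently of $n$ and without a parametric model. The samples may be noisy (Theorem 1).
- **Two dimension-free principles.** The invariant law is close to a polynomial image of a Gaussian, of degree independent of $d$ (Theorem 2). It also determines the coefficients of (1) with a modulus of continuity independent of $d$ (Theorem 3).
- **Limits.** We prove lower bounds on the sample size (Theorem 4) and an exponential lower bound for statistical query algorithms (Theorem 5).

The upper bounds concern sample size only. The estimator is not computationally efficient.

## 2 Related Works

**Diffusion operators from point clouds.** Diffusion geometry computes $\Gamma$ from a kernel Markov chain (Jones and Lanners, 2026). Cheng and Wu (2026) approximate the heat semigroup at rate $N^{-2/(d+6)}$, up to logarithms. Chaubet and Divol (2025) obtain the minimax rate $N^{-(s+1)/(2s+d)}$ for eigenfunctions, given an $s$-smooth density on a known manifold with $d\ge3$. These results fix $d$ and let the error vanish. We fix the relative error and let $d$ grow.

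**Manifold and score estimation.** The bounds of Fefferman, Mitter and Narayanan (2016), Aamari and Levrard (2019) and Divol (2021) need sample sizes exponential in $d$. So does the minimax rate for Lipschitz scores (Wibisono, Wu and Yang, 2024). To our knowledge, no polynomial bound was known under regularity and mixing assumptions alone.

**Isoperimetry and low-degree approximation.** Bubeck and Sellke (2021) use isoperimetry as a model of high-dimensional data. Koehler, Heckett and Risteski (2023) relate it to the efficiency of parametric score matching. Hermite truncation of noise-stable functions is a classical learning tool (Klivans, O'Donnell and Servedio, 2008). Bizeul and Klartag (2025) use polynomial approximation to learn Lipschitz functions under log-concave measures.

When a Lipschitz transport from a $d$-dimensional Gaussian exists, as for strongly log-concave laws (Caffarelli, 2000), Hermite truncation gives Theorem 2 directly. Mikulincer and Shenfeld (2024) construct related transports from Wiener space. We assume no such map and no convexity. Instead we run the diffusion from a single point for a time independent of $d$.

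**Computational hardness.** Kiani, Wang and Weber (2024) prove hardness of learning neural networks on manifold data. Chen, Li, Li and Meka (2022) derive obstructions for generative models from pseudorandom generators. Theorem 5 concerns the tangent spaces themselves. It adapts the Fourier argument of Blum et al. (1994) for the statistical query model of Kearns (1998).

## 3 Background on diffusions on embedded manifolds

### 3.1 Generators in ambient coordinates

Let $\mathcal M\subset\mathbb R^n$ be a smooth connected $d$-dimensional submanifold without boundary, closed as a subset. Let $\mu=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth, and put $L=\Delta_{\mathcal M}-\nabla V\cdot\nabla$. Then $b=Lx=H-\nabla V$, where $H$ is the trace of the second fundamental form. For constant $V$, equation (1) describes Brownian motion with generator $\Delta_{\mathcal M}$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $W_1,W_2$ for Euclidean Wasserstein distances. The manifold has reach at least $\tau$ if and only if

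$$|(I-\Gamma(x))(y-x)|\le |y-x|^2/(2\tau)\qquad(x,y\in\mathcal M) \tag{2}$$

(Federer, 1959). In that case $|H|\le d/\tau$ and $\|\Gamma(x)-\Gamma(y)\|_{\rm op}\le|x-y|/\tau$ (Boissonnat, Lieutier and Wintraecken, 2019).

### 3.2 A dimension-free model

Fix $K\ge1$. Unless stated otherwise, constants $C$ and implied constants depend only on $K$.

**Assumption 1.**

(i) *Regularity.* For all $x,y\in\mathcal M$,
$$\|\Gamma(x)-\Gamma(y)\|\le K|x-y|,\qquad \langle b(x)-b(y),x-y\rangle\le K|x-y|^2,\qquad \int|b|^2d\mu\le Kd.$$

(ii) *Fast mixing.* For all $f\in C_c^\infty(\mathcal M)$, $\ \mathrm{Ent}_\mu(f^2)\le 2K\int|\nabla f|^2d\mu$.

We consider three classes of laws on $d$-dimensional submanifolds of $\mathbb R^n$:

- $\mathcal C(K)$ consists of all laws satisfying Assumption 1.
- $\mathcal C_{\rm Lip}(K)$ is the subclass in which $b$ is $K$-Lipschitz. Kawasaki-Borruat et al. impose Lipschitz conditions of this kind on their coefficients.
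- $\mathcal C_{\rm vol}(K)$ consists of the normalized volume measures that satisfy (ii) on manifolds of reach at least $\sqrt d/K$.

Every $\mu\in\mathcal C(K)$ has total variance between $d/K$ and $Kd$, and $\|\Gamma\|^2=d$. An error of $\varepsilon\sqrt d$ is therefore a relative error of order $\varepsilon$.

**Proposition 1.** *We have $\mathcal C_{\rm vol}(K)\subset\mathcal C(2K^2)$. The following laws belong to $\mathcal C_{\rm Lip}$ with a constant independent of dimension:*

1. *densities $e^{-V}$ on $\mathbb R^d$ that satisfy (ii) and $\|\nabla^2V\|_{\rm op}\le K$;*
2. *products of members of $\mathcal C_{\rm Lip}(K)$, such as powers of a fixed compact manifold;*
3. *the uniform law on $\sqrt m\,SO(m)$, $m\ge3$;*
4. *the law of $\sqrt d\,\Psi(U)$, where $U$ is uniform on $\mathbb S^d$ and $\Psi:\mathbb R^{d+1}\to\mathbb R^n$ is any smooth map satisfying, on $\mathbb S^d$, $|\Psi(x)-\Psi(y)|\ge|x-y|/K$ and $\|D^j\Psi\|_{\rm op}\le K$ for $j=1,2,3$.*

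*In case 4 the reach is at least $\sqrt d/C$.*

*Proof.* See Appendix A. ∎

## 4 Learning the diffusion from polynomially many samples

**Theorem 1.** *For each $K$ there is $C$ with the following property. Let $\varepsilon\in(0,1)$ and $n\ge d\ge2$. For each class below there is an estimator $\hat\mu$, with values in that class, such that for every $\mu$ in the class, $N\ge d^{\alpha}$ independent samples give the stated conclusion with probability at least $9/10$.*

*(a) On $\mathcal C(K)$, with $\alpha=(2/\varepsilon)^C$, we have $W_2(\hat\mu,\mu)\le\varepsilon\sqrt d$.*

*(b) On $\mathcal C_{\rm vol}(K)$, with $\alpha=(2/\varepsilon)^C$, the stationary diffusions of $\mu$ and $\hat\mu$ can be coupled so that*
$$\mathbb E\sup_{t\le T}|X_t-\hat X_t|^2\le\varepsilon^2e^{CT}d\qquad\text{for all }T\ge0. \tag{3}$$

*(c) On $\mathcal C_{\rm Lip}(K)$, with $\alpha=\exp(C/\varepsilon^4)$, (3) holds. Moreover, any $K$-Lipschitz extensions $\hat b,\hat\Gamma$ of the coefficients of $\hat\mu$ to $\mathbb R^n$ satisfy*
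$$\int\big(|\hat b-b|^2+\|\hat\Gamma-\Gamma\|^2\big)\,d\mu\le\varepsilon^2d. \tag{4}$$
*On the subclass with reach at least $\sqrt d/K$, $\alpha=(2/\varepsilon)^C$ suffices.*

*The conclusions persist if one observes $\tilde x_i$ instead of $x_i\sim\mu$, where the pairs $(x_i,\tilde x_i)$ are i.i.d. and $\mathbb E|\tilde x_i-x_i|^2\le d/\alpha^2$.*

*Proof.* See Appendix D. ∎

Rescaling by $\sqrt d$ and applying the Bakry–Émery criterion turns part (b) into a purely geometric statement.

**Corollary 1.** *Let $\mathcal M$ have reach at least $1$ and Ricci curvature at least $d/K$. From $d^{(2/\varepsilon)^C}$ uniform samples one can construct a manifold $\hat{\mathcal M}$ such that, with probability at least $9/10$, the stationary Brownian motions on $\mathcal M$ and $\hat{\mathcal M}$ are within Wasserstein distance $\varepsilon e^{CT}$ on $C([0,T/d];\mathbb R^n)$ for every $T$.*

Here $1/d$ is the relaxation time scale, over which the motion travels a distance of order one.

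Theorem 1 rests on two results. The first gives every law in the class a short approximate description. Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$.

**Theorem 2.** *Let $d\ge2$, $\delta\in(0,1/2]$ and $k=\lceil\delta^{-C}\rceil$. For each $\mu\in\mathcal C(K)$ there is a polynomial map $\Phi:\mathbb R^m\to\mathbb R^n$ of degree at most $k$, with $m=d^k$, such that $W_2(\Phi_\#\gamma_m,\mu)\le\delta\sqrt d$.*

*Proof.* See Appendix B. ∎

The second says that a coarse knowledge of the static law determines the dynamics. The displacement $\delta\sqrt d$ allowed here may be far larger than the reach.

**Theorem 3.** *Let $\mu,\mu'\in\mathcal C(K)$ satisfy $W_2(\mu,\mu')\le\delta\sqrt d$, with $\delta\in(0,1/2]$. For an optimal coupling $(X,X')$, define $\eta\geq 0$ by $\mathbb E\|\Gamma(X)-\Gamma'(X')\|^2=\eta^2d$. Then:*

*(a) $\eta^2\le C/\log(1/\delta)$.*

*(b) If $\mathcal M'$ has reach at least $\sqrt d/K$, then $\eta^2\le C\delta$.*

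*(c) If $\mu,\mu'\in\mathcal C_{\rm Lip}(K)$, then $\int|b-b'|^2d\mu\le C(\sqrt\delta+\eta)d$ for every $K$-Lipschitz extension of $b'$.*

*Proof.* See Appendix C. ∎

The estimator combines Theorem 2 with minimum distance selection in the style of Yatracos (1985).

**Algorithm 1.** The inputs are the observations, a class, and a resolution $\delta$.

1. Fit an affine subspace of dimension at most $d^{C/\delta^4}$ to the first half of the data by least squares.
2. Form a finite net of the polynomial images of a Gaussian in this subspace.
3. Select the element of the net that best matches the second half of the data on finitely many Lipschitz test functions.
4. Return a member of the class that is nearly closest to it in $W_1$.

## 5 Lower bounds

**Theorem 4.** *(a) For every $\mu\in\mathcal C(K)$ and every set $S$ of $N$ points,*
$$\int\operatorname{dist}(x,S)^2\,d\mu\ge \frac{d}{eK}\,N^{-2/d}.$$

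*There are also universal constants $K_0,c>0$ for which the following hold.*

*(b) Let $\varepsilon\le c$ and $d\ge d_0(\varepsilon)$. Attaining $W_2$ error $\varepsilon\sqrt d$ with probability $9/10$ on $\mathcal C_{\rm Lip}(K_0)$ requires $N\ge d^{\,c\varepsilon^{-1/4}}$. This holds even with $n=2d+1$ and reach at least $\sqrt d/K_0$.*

*(c) If Assumption 1(ii) is dropped from the definition of $\mathcal C_{\rm Lip}(K_0)$, then attaining error $c\sqrt d$ with probability $9/10$ requires $N\ge e^{cd}$ for large $d$. This holds even when $\mathcal M=\sqrt d\,\mathbb S^d$.*

*Proof.* See Appendix E. ∎

By part (a), any process confined to the point cloud needs exponentially many samples to reach a small relative error. So does a drift obtained by nearest-neighbour lookup: it takes at most $N$ values, whereas $b(x)=-x$ on $\sqrt d\,\mathbb S^d$. Part (b) shows that the form $d^{\mathrm{poly}(1/\varepsilon)}$ in Theorem 1(a) is optimal.

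A *statistical query* of tolerance $\tau$ submits a Borel function $f:\mathbb R^n\to[-1,1]$ and receives any number within $\tau$ of $\int f\,d\mu$. This model covers methods that use the data only through approximate averages. One example is training a neural surrogate with inexact gradients of an expected loss, when the per-sample gradients are bounded.

**Theorem 5.** *There are universal constants $K_0,c>0$ such that the following holds for large $d$. Consider any adaptive randomized algorithm that makes at most $e^{cd}$ queries of tolerance $e^{-cd}$ and returns a matrix field $\hat\Gamma$. There is a flat $d$-torus in $\mathbb R^{4d}$, with uniform law $\mu\in\mathcal C_{\rm Lip}(K_0)$, and an admissible way of answering the queries, for which $\int\|\hat\Gamma-\Gamma\|^2d\mu\ge cd$ with probability at least $1/2$.*

*Proof.* See Appendix F. ∎

## 6 Discussion

**The curse of dimensionality.** A regular, fast-mixing diffusion can be learned from a point cloud far too sparse to cover its manifold. Mixing ties distant regions together so strongly that polynomially many numbers describe them all. Theorem 5 shows that smoothness and mixing alone do not let a statistical query method find those numbers efficiently.

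**Limitations.** The errors are relative and measured in mean square, so we do not recover $\mathcal M$ in Hausdorff distance. The exponents are large, and we do not know whether $\exp(C/\varepsilon^4)$ in Theorem 1(c) can be made polynomial. Theorem 5 does not cover algorithms, such as lattice reduction, that exploit exact arithmetic on individual samples.

**Further questions.** It remains open whether a spectral gap can replace the log-Sobolev inequality, and which additional structure permits learning in polynomial time.

## A Dimension-free estimates

### A.1 Standard consequences of Assumption 1

Let $\mu\in\mathcal C(K)$. Write $\mathrm{II}$ for the second fundamental form and $(e_i)$ for an orthonormal tangent basis. The Gauss equation reads
$$\mathrm{Ric}(v,v)=\langle H,\mathrm{II}(v,v)\rangle-\sum_i|\mathrm{II}(v,e_i)|^2.$$
Also $\langle D_vH,v\rangle=-\langle H,\mathrm{II}(v,v)\rangle$ and $\|D_v\Gamma\|^2=2\sum_i|\mathrm{II}(v,e_i)|^2$. Hence
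$$(\mathrm{Ric}+\nabla^2V)(v,v)=-\langle D_vb,v\rangle-\tfrac12\|D_v\Gamma\|^2\ge-\kappa|v|^2,\qquad\kappa=K+K^2/2.$$

The diffusion therefore does not explode. Its semigroup $P_t$ has a smooth, positive, symmetric kernel $p_t$ with respect to $\mu$. We use the following facts from Bakry, Gentil and Ledoux (2014, Chapters 4, 5 and 9). The curvature bound gives the reverse Poincaré inequality
$$|\nabla P_tf|^2\le\frac{\kappa}{1-e^{-2\kappa t}}P_t(f^2)\le\Big(\frac1{2t}+\kappa\Big)P_t(f^2). \tag{5}$$
The log-Sobolev inequality gives:

- the Poincaré inequality $\mathrm{Var}_\mu f\le K\int|\nabla f|^2d\mu$;
- hypercontractivity, $\|P_tf\|_q\le\|f\|_2$ for $q-1=e^{2t/K}$;
- Talagrand's inequality $W_2^2(\nu,\mu)\le2K\,\mathrm{KL}(\nu\|\mu)$;
- the bound $\int e^{\lambda(f-\int fd\mu)}d\mu\le e^{K\lambda^2/2}$ for $1$-Lipschitz $f$.

Let $X\sim\mu$ have mean $\bar x$. The coordinate functions $x^i$ and the functions $Lx^i$ lie in $L^2(\mu)$. By completeness, $x^i$ is in the domain of $L$. Since $\sum_i|\nabla x^i|^2=d$, integration by parts and the Poincaré inequality give
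$$\mathbb E\,b(X)=0,\quad \mathbb E\langle X,b(X)\rangle=-d,\quad d/K\le\mathbb E|X-\bar x|^2\le Kd,\quad\mathbb E|X-\bar x|^4\le Cd^2. \tag{6}$$

For the stationary diffusion, the spectral theorem gives $\mathbb E|X_t-X_0|^2\le2td$. The Itô isometry and Assumption 1(i) then yield
$$X_h=X_0+\sqrt2\,\Gamma(X_0)B_h+R,\qquad\mathbb E|R|^2\le Ch^2d. \tag{7}$$
Itô's formula for two solutions driven by the same noise gives
$$|\mathbb E_xX_h-\mathbb E_yX_h|^2\le e^{Ch}|x-y|^2. \tag{8}$$

### A.2 Information bounds

We write $\mathsf I(\cdot\,;\cdot)$ for mutual information.

**Lemma 1.** *For the stationary diffusion, $\mathsf I_t=\mathsf I(X_0;X_t)$ satisfies*
$$\mathsf I_t\le\tfrac d2\log(1/t)+Cd\quad(t\le1),\qquad \mathsf I_t\le Cd\,e^{-2t/K}\quad(t\ge1).$$

*Proof.* By $L^2$ duality, (5) says that for each unit vector $v\in T_x\mathcal M$,
$$\int\langle v,\nabla_x\log p_t(x,y)\rangle^2p_t(x,y)\,\mu(dy)\le\frac1{2t}+\kappa .$$
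Sum over an orthonormal basis, integrate in $x$, and use the symmetry of $p_t$. This gives
$$J_t:=\iint|\nabla_y\log p_t|^2p_t\,d\mu\,d\mu\le d\Big(\frac1{2t}+\kappa\Big).$$
The log-Sobolev inequality gives $\mathsf I_t\le KJ_t/2<\infty$, so $\mathsf I_1\le Cd$. Both claims follow by integrating the entropy dissipation identity $\frac{d}{dt}\mathsf I_t=-J_t$. ∎

**Lemma 2.** *Let $s>0$ and let $U$ be any random vector, jointly distributed with $X\sim\mu$ or with $G\sim\mathcal N(0,\Sigma)$. Then*
$$\mathsf I(X;U)\ge\tfrac d2\log(1+s/K)-\tfrac s2\,\mathbb E|X-U|^2,$$
$$\mathsf I(G;U)\ge\tfrac12\log\det(I+s\Sigma)-\tfrac s2\,\mathbb E|G-U|^2.$$

*Proof.* Let $Y=\sqrt sX+Z$, with $Z$ an independent standard Gaussian. For any law of $X$, comparing $\mathcal N(\sqrt sX,I)$ with $\mathcal N(\sqrt sU,I)$ gives
$$\mathsf I(X;Y)=\mathsf I(U;Y)+\mathsf I(X;Y\mid U)\le\mathsf I(X;U)+\tfrac s2\,\mathbb E|X-U|^2 .$$
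This proves the Gaussian statement.

For $X\sim\mu$ we use a van Trees argument. Let $g:\mathbb R^n\to\mathbb R^n$ be bounded and Borel, and put $F(x)=\mathbb E\,g(\sqrt sx+Z)$. Integration by parts on $\mathcal M$ gives $\mathbb E[\langle F,b\rangle+\operatorname{tr}(\Gamma DF)](X)=0$. Equivalently, $\mathbb E\langle g(Y),b(X)+\sqrt s\,\Gamma(X)Z\rangle=0$. By (6),
$$\mathbb E\langle g(Y)-X,\;b(X)+\sqrt s\,\Gamma(X)Z\rangle=d .$$
Cauchy–Schwarz gives $\mathbb E|g(Y)-X|^2\ge d/(K+s)$. By approximation, this bounds the minimum mean-square error from below. That error equals $2\frac{d}{ds}\mathsf I(X;Y)$ (Guo, Shamai and Verdú, 2005). Hence $\mathsf I(X;Y)\ge\frac d2\log(1+s/K)$. ∎

### A.3 Proof of Proposition 1

Let $\mu\in\mathcal C_{\rm vol}(K)$. Then $b=H$ is normal and $|b|\le K\sqrt d$. By (2), $\langle b(x)-b(y),x-y\rangle\le K^2|x-y|^2$. The matrix $\Gamma(x)-\Gamma(y)$ has rank at most $2d$, so its Hilbert–Schmidt norm is at most $\sqrt2K|x-y|$. This proves the inclusion.

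In case 1, $\int|b|^2d\mu=\int\Delta V\,d\mu\le Kd$. In case 2, the squared regularity bounds add and the log-Sobolev inequality tensorizes.

In case 3, at $x=\sqrt mQ$ we have $\Gamma(x)E=(E-QE^\top Q)/2$ and $b(x)=-\frac{m-1}{2m}x$. Both maps are $1$-Lipschitz. The Ricci curvature is $(m-2)/(4m)\ge1/12$, so the Bakry–Émery criterion applies.

In case 4, first omit the factor $\sqrt d$. On the sphere put $g=d\Psi^*d\Psi\succeq K^{-2}I$. Then
$$\Gamma\circ\Psi=d\Psi\,g^{-1}d\Psi^*,\qquad b\circ\Psi=\sum_{i=1}^d\big(\nabla_{e_i}(d\Psi\,g^{-1})\big)e_i .$$
The tensor $d\Psi\,g^{-1}$ and its first two covariant derivatives have operator norm at most $C$. As $\Psi$ is bi-Lipschitz, $b$ is bounded by $Cd$ and is $Cd$-Lipschitz. Likewise $\Gamma$ is $C$-Lipschitz in operator norm, hence $C\sqrt d$-Lipschitz in Hilbert–Schmidt norm.

The sphere satisfies (ii) with constant $1/d$, so its image does with constant $K^2/d$. Taylor's formula and (2) give reach at least $1/C$. Dilating by $\sqrt d$ proves the claims. ∎

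## B Proof of Theorem 2

**Proof outline.** We first show that polynomially many ambient directions carry almost all of the position and of the noise. By Lemma 1, the diffusion from a typical point approximates $\mu$ after a time independent of $d$. Over that time its endpoint is stable under perturbation of the noise, which forces its Hermite expansion to concentrate on low degrees.

### B.1 Effective ambient dimension

**Lemma 3.** *Let $d\ge2$ and $\Lambda\ge1$. There is an orthogonal projection $\Pi$ of rank at most $d^{C\Lambda^2}$ such that, for $X\sim\mu$ and $\Pi^\perp=I-\Pi$,*
$$\mathbb E|\Pi^\perp X|^2\le d/\Lambda,\qquad\mathbb E\|\Gamma(X)\Pi^\perp\|^2\le d\sqrt{K/\Lambda}.$$

*Proof.* Let $\mathcal H$ be the spectral subspace of $-L$ for $[0,\Lambda]$. Hypercontractivity gives $\|f\|_q\le q^{K\Lambda/2}\|f\|_2$ for $f\in\mathcal H$ and $q\ge2$. Take orthonormal $\varphi_1,\dots,\varphi_D\in\mathcal H$ and put
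$$Q(x,y)=\sum_j\varphi_j(x)\varphi_j(y),\qquad A=\{Q\ge De^{-\Lambda}/2\}.$$

Under the law of $(X_0,X_1)$ we have $\mathbb EQ\ge De^{-\Lambda}$ and $\mathbb EQ^2\le\|\sum_j\varphi_j^2\|_2^2\le4^{2K\Lambda}D^2$. By the Paley–Zygmund inequality, $A$ has probability at least $\beta=e^{-C\Lambda}$.

Under $\mu\otimes\mu$, applying the moment bound in each variable gives $\|Q\|_q\le q^{K\Lambda}\sqrt D$. Choose $q=2+(\mathsf I_1+1)/\beta$, which is at most $e^{C\Lambda}d$ by Lemma 1.

Suppose that $\sqrt D\ge2e^{\Lambda+1}q^{K\Lambda}$. Markov's inequality then gives $(\mu\otimes\mu)(A)\le e^{-q}$. The entropy inequality
$$\mathbb P\big((X_0,X_1)\in A\big)\log\frac1{(\mu\otimes\mu)(A)}\le\mathsf I_1+\log2$$
yields $\beta q\le\mathsf I_1+\log2$, a contradiction. Hence $\dim\mathcal H\le4e^{2\Lambda+2}q^{2K\Lambda}\le d^{C\Lambda^2}$.

Project each coordinate function onto $\mathcal H$. The resulting map has the form $\sum_ja_j\varphi_j$, with $a_j\in\mathbb R^n$ and $(\varphi_j)$ a basis of $\mathcal H$. Its squared $L^2$ distance from the identity map is at most $\Lambda^{-1}\sum_i\int|\nabla x^i|^2d\mu=d/\Lambda$. Let $\Pi$ project onto the span of the $a_j$. The first bound follows. Integration by parts gives the second:
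$$\mathbb E\|\Gamma(X)\Pi^\perp\|^2=-\mathbb E\langle\Pi^\perp X,b(X)\rangle\le d\sqrt{K/\Lambda}.\qquad∎$$

### B.2 Noise stability

By Lemma 1 and Talagrand's inequality, some $T=C\log(1/\delta)\ge1$ satisfies
$$\int W_2^2(P_T(x,\cdot),\mu)\,\mu(dx)\le2K\,\mathsf I_T\le\delta^2d/4. \tag{9}$$
Let $j\ge T$ be an integer. Put $h=T/j$ and $\rho=1-1/j$, and take $\Pi$ from Lemma 3 with $\Lambda=j^2$. The vectors
$$\xi_i=h^{-1/2}\,\Pi(B_{(i+1)h}-B_{ih}),\qquad0\le i<j,$$
form a standard Gaussian vector $\xi$ of dimension at most $jd^{Cj^4}$.

Let $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\tilde\xi$, where $\tilde\xi$ is a copy of $\xi$ independent of $B$. Given $B$ and $\xi'$, draw $B'$ from the law of Brownian motion conditioned to have normalized projected increments $\xi'$. Then $B'$ is a Brownian motion, and the pairs of increment paths on different grid intervals are independent.

Let $X,X'$ solve (1) with noises $B,B'$ and a common independent starting point $X_0\sim\mu$. Both are stationary. Put $e_i=\mathbb E|X_{ih}-X'_{ih}|^2$.

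Condition on both pasts at time $ih$, and write $x=X_{ih}$ and $y=X'_{ih}$. By (7) and Lemma 3,
$$X_{(i+1)h}=\mathbb E_xX_h+\sqrt{2h}\,\Gamma(x)\xi_i+r,$$
where $r$ is conditionally centered and, unconditionally, $\mathbb E|r|^2\le Ch(h+1/j)d$. The same holds for $X'$. Moreover,
$$\mathbb E\big[|\Gamma(x)\xi_i-\Gamma(y)\xi_i'|^2\mid x,y\big]\le K^2|x-y|^2+2(1-\rho)d .$$
The centered terms are orthogonal to the conditional means. Thus (8) gives $e_{i+1}\le e^{Ch}e_i+Ch(h+1/j)d$. Since $e_0=0$,
$$\mathbb E|X_T-X_T'|^2\le e^{CT}d/j. \tag{10}$$

### B.3 Hermite truncation

Let $F(X_0,\xi)=\mathbb E[X_T\mid X_0,\xi]$, and let $F=\sum_\ell F_\ell$ be its Hermite decomposition in $\xi$. Given $(X_0,\xi,\xi')$, the two endpoints are independent with means $F(X_0,\xi)$ and $F(X_0,\xi')$. Therefore
$$\mathbb E|X_T-X_T'|^2=2\,\mathbb E|X_T-F|^2+2\sum_\ell(1-\rho^\ell)\,\mathbb E|F_\ell|^2\ \ge\ \mathbb E\Big|X_T-\sum_{\ell\le j}F_\ell\Big|^2,$$
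because $1-\rho^\ell\ge1/2$ for $\ell>j$.

Choose $j=\lceil\delta^{-C}\rceil$ so that (10) is at most $\delta^2d/4$. Together with (9), this shows that the law of $\sum_{\ell\le j}F_\ell(x,\xi)$ has squared $W_2$ distance at most $\delta^2d$ from $\mu$, on average over $x\sim\mu$. Fix an $x$ for which the bound holds. Enlarging $C$ and adding unused Gaussian variables gives the stated $k$ and $m$. ∎

## C Proof of Theorem 3

**Proof outline.** We take one short diffusion step on $\mathcal M$ and one on $\mathcal M'$. If the tangent spaces differed, the two steps would spread in more than $d$ directions. This would create more information than a $d$-dimensional law can carry. Once the tangent spaces agree, reversibility identifies the drift. Throughout, $h=\delta$.

### C.1 Tangent spaces

Starting from the optimal pair $(X,X')$, define the following variables, using fresh randomness at each stage:

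- $Y$ is the $\mu$-diffusion at time $h$, started at $X$ and driven by $B$.
- $Y'$ is drawn given $Y$ so that $(Y,Y')$ has the law of $(X,X')$.
- $Y''$ is the $\mu'$-diffusion at time $h$, started at $Y'$ and driven by $B'$.
- $U$ is the $\mu'$-diffusion at time $h^2$, started at $Y''$.

Put $G=\sqrt2\,\Gamma(X)B_h+\sqrt2\,\Gamma'(X')B'_h$. Given $(X,X')$, this is a centered Gaussian with covariance $2h(\Gamma(X)+\Gamma'(X'))$.

Since $\mathbb E|Y'-X'|^2\le Chd$, we have $\mathbb E|(\Gamma'(Y')-\Gamma'(X'))B'_h|^2\le Ch^2d$. Applying (7) to both steps of length $h$ gives
$$\mathbb E|U-X-G|^2\le Ch^2d,\qquad\mathbb E|U-X|^2\le Chd. \tag{11}$$

Given $Y''$, which has law $\mu'$, the variable $U$ is independent of $(X,X',G)$. The chain rule, data processing and Lemma 1 give
$$\mathsf I(X,X';U)+\mathsf I(G;U\mid X,X')\le\mathsf I(Y'';U)\le d\log(1/h)+Cd. \tag{12}$$

We bound the two terms on the left from below using (11). Lemma 2 with $s=1/h$ gives
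$$\mathsf I(X,X';U)\ge\tfrac d2\log(1/h)-Cd.$$
Its Gaussian version, applied conditionally to $G$ and $U-X$ with $s=1/(2h^2)$, gives
$$\mathsf I(G;U\mid X,X')\ge\tfrac12\,\mathbb E\log\det\big(I+h^{-1}(\Gamma(X)+\Gamma'(X'))\big)-Cd .$$

Let $\theta_1,\dots,\theta_d$ be the principal angles between the two tangent spaces. Apart from zeros, the eigenvalues of the sum of the projections are $1\pm\cos\theta_i$. Concavity gives $\log(1+a/h)\ge a\log(1/h)$ for $a\in[0,1]$. The log-determinant is therefore at least
$$\Big(d+\sum_i(1-\cos\theta_i)\Big)\log(1/h).$$
The terms $d\log(1/h)$ cancel in (12), leaving $\mathbb E\sum_i(1-\cos\theta_i)\le Cd/\log(1/h)$. Finally,
$$\|\Gamma(X)-\Gamma'(X')\|^2=2\sum_i\sin^2\theta_i\le4\sum_i(1-\cos\theta_i).$$
This proves (a).

For (b), write $Y'-X'=G_0+e$, where $G_0=\sqrt2\,\Gamma(X)B_h$ and $\mathbb E|e|^2\le Ch^2d$. We claim that
$$|(I-\Gamma'(X'))(Y'-X')|\le2|e|+2K|G_0|^2/\sqrt d .$$
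This is immediate when $|G_0|\le|e|$, and follows from (2) otherwise. Since $\mathbb E|G_0|^4\le Ch^2d^2$, we obtain $\mathbb E|(I-\Gamma'(X'))G_0|^2\le Ch^2d$. The two projections have equal rank, so the left side equals $h\eta^2d$. This proves (b).

### C.2 Drifts

Extend $b$ to a $K$-Lipschitz map on $\mathbb R^n$ by Kirszbraun's theorem, and put $v=b-b'$. This map is $2K$-Lipschitz. Its norms in $L^2(\mu)$ and $L^2(\mu')$ are at most $C\sqrt d$.

Define $q(x,g)=\langle v(x+g)-v(x),g\rangle$. Then
$$|q(x,g)-q(x',g')|\le C(|x-x'|+|g-g'|)(|g|+|g'|). \tag{13}$$
For the stationary $\mu$-diffusion, reversibility gives
$$\mathbb E\,q(X_0,X_h-X_0)=-2\,\mathbb E\langle v(X_0),X_h-X_0\rangle=-2h\int\langle v,b\rangle d\mu+O(h^{3/2}d).$$
The last step uses $\mathbb E|b(X_t)-b(X_0)|^2\le2K^2td$. By (7) and (13), for an independent standard Gaussian $Z$,
$$\mathbb E\,q\big(X,\sqrt{2h}\,\Gamma(X)Z\big)=-2h\int\langle v,b\rangle d\mu+O(h^{3/2}d).$$

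The same identity holds for $X',\Gamma',b',\mu'$, with the same $v$ and $Z$. By (13), the two left sides differ by at most $C(\delta\sqrt h+h\eta)d$. Dividing by $h=\delta$ gives
$$\Big|\int\langle v,b\rangle d\mu-\int\langle v,b'\rangle d\mu'\Big|\le C(\sqrt\delta+\eta)d .$$
Replacing $\mu'$ by $\mu$ in the second integral changes it by $O(\delta d)$. The difference then equals $\int|v|^2d\mu$, which proves (c). ∎

## D Proof of Theorem 1

**Proof outline.** We analyze Algorithm 1 at resolution $\delta\le1/2$, allowing noise with $\mathbb E|\tilde x_i-x_i|^2\le\delta^2d$. We show that $N\ge d^{\delta^{-C}}$ gives $W_2(\hat\mu,\mu)\le C\delta^{1/3}\sqrt d$. Theorem 3 transfers this bound to the dynamics. By Proposition 1, the earlier results apply to all three classes.

### D.1 Finding a subspace

Lemma 3 with $\Lambda=\delta^{-2}$ gives a subspace $E_0$, which we may take of dimension $D=\min(n,\lfloor d^{C/\delta^4}\rfloor)$, with $\int\operatorname{dist}(x,E_0)^2d\mu\le\delta^2d$.

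Let $\Sigma$ be the covariance of $\mu$. Let $\hat x$ and $\hat\Sigma$ be the averages of $x_i$ and $(x_i-\bar x)(x_i-\bar x)^\top$ over the first half of the clean sample. Put
$$\zeta=|\operatorname{tr}(\hat\Sigma-\Sigma)|+\sqrt D\,\|\hat\Sigma-\Sigma\|+2|\hat x-\bar x|^2 .$$
By (6), $\mathbb E\zeta\le Cd\sqrt{D/N}\le\delta^2d$.

For every affine $D$-plane $E=a+\operatorname{ran}\Pi$, expanding the square gives
$$\operatorname{avg}_i\operatorname{dist}(x_i,E)^2\ge\operatorname{tr}(\Pi^\perp\Sigma)+\tfrac12|\Pi^\perp(\bar x-a)|^2-\zeta\ge\tfrac12\int\operatorname{dist}(x,E)^2d\mu-\zeta .$$
The least-squares plane $\hat E$ of the observed points satisfies
$$\operatorname{avg}_i\operatorname{dist}(x_i,\hat E)^2\le C\operatorname{avg}_i\big(\operatorname{dist}(x_i,E_0)^2+|\tilde x_i-x_i|^2\big).$$

Let $\pi$ be the orthogonal projection onto $\hat E$. Identify $\hat E$ with $\mathbb R^D$, with origin $\pi(\tilde x_1)$. By Markov's inequality, with probability at least $0.97$,
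$$\int\operatorname{dist}(x,\hat E)^2d\mu\le C\delta^2d,\qquad\int|\pi(x)|^2d\mu\le Cd. \tag{14}$$
Condition on the first half of the data, and assume (14).

### D.2 Selecting a law

Take $k,m,\Phi$ from Theorem 2. The polynomial maps $\mathbb R^m\to\mathbb R^D$ of degree at most $k$ form a subspace of $L^2(\gamma_m;\mathbb R^D)$ of dimension
$$q\le D(m+1)^k\le d^{\delta^{-C}}.$$
The map $\pi\circ\Phi$ lies in the ball of radius $C\sqrt d$ of this subspace. Fix a $\delta\sqrt d$-net of that ball with at most $(C/\delta)^q$ elements, and let $\nu_1,\nu_2,\dots$ be the corresponding images of $\gamma_m$. One of them, $\nu_*$, satisfies $W_1(\nu_*,\pi_\#\mu)\le2\delta\sqrt d$.

For each pair $(j,l)$, fix a $1$-Lipschitz function $f_{jl}$ with $\int f_{jl}\,d(\nu_j-\nu_l)=W_1(\nu_j,\nu_l)$. Let $\hat\nu$ minimize, over the net,
$$\Delta(\nu)=\max_{j,l}\Big|\int f_{jl}\,d\nu-\operatorname{avg}_if_{jl}(\pi(\tilde x_i))\Big|,$$
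where the average is now over the second half.

Each clean average deviates from its mean by more than $\delta\sqrt d$ with probability at most $2e^{-N\delta^2d/C}$. A union bound controls all pairs once $N\ge Cq\delta^{-3}$. The noise changes every average by at most $\operatorname{avg}_i|\tilde x_i-x_i|$, whose mean is at most $\delta\sqrt d$.

Hence $\Delta(\hat\nu)\le\Delta(\nu_*)\le C\delta\sqrt d$ with probability at least $0.97$. On this event, $W_1(\hat\nu,\nu_*)\le\Delta(\hat\nu)+\Delta(\nu_*)$. By (14), $W_1(\hat\nu,\mu)\le C\delta\sqrt d$.

Fix a countable $W_1$-dense subset of the class. Let $\hat\mu$ be its first element whose distance to $\hat\nu$ is within $\delta\sqrt d$ of the infimum. Then $W_1(\hat\mu,\mu)\le C\delta\sqrt d$.

Let $R$ be the displacement length in a $W_1$-optimal coupling of $\hat\mu$ and $\mu$. Their means differ by at most $C\delta\sqrt d$, so (6) gives $\mathbb ER^4\le Cd^2$. By Hölder's inequality,
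$$W_2^2(\hat\mu,\mu)\le(\mathbb ER)^{2/3}(\mathbb ER^4)^{1/3}\le C\delta^{2/3}d .$$
This proves (a).

### D.3 From the law to the paths

Apply the preceding result at accuracy $\delta_1$, so that $W_2(\mu,\hat\mu)\le\delta_1\sqrt d$ with $\alpha=(2/\delta_1)^C$. Start $X,\hat X$ from an optimal coupling and drive them with the same Brownian motion.

Suppose that functions $e,\hat e\ge0$ satisfy, for all $x\in\mathcal M$ and $y\in\hat{\mathcal M}$,
$$\max\big\{\langle x-y,b(x)-\hat b(y)\rangle,\ \|\Gamma(x)-\hat\Gamma(y)\|^2\big\}\le C|x-y|^2+e(x)+\hat e(y). \tag{15}$$
Apply Itô's formula to $|X-\hat X|^2$. By the Burkholder–Davis–Gundy inequality, the expected supremum of the martingale part is at most
$$\tfrac12\,\mathbb E\sup_{t\le T}|X_t-\hat X_t|^2+C\int_0^T\mathbb E\|\Gamma(X_t)-\hat\Gamma(\hat X_t)\|^2dt.$$
Each process is stationary, so Gronwall's lemma gives
$$\mathbb E\sup_{t\le T}|X_t-\hat X_t|^2\le Ce^{CT}\Big(\delta_1^2d+\int e\,d\mu+\int\hat e\,d\hat\mu\Big). \tag{16}$$

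Extend $\hat\Gamma$ by Kirszbraun's theorem. With $\eta$ as in Theorem 3, $\int\|\Gamma-\hat\Gamma\|^2d\mu\le C(\eta^2+\delta_1^2)d$.

*Part (c).* Inequality (15) holds with $e=C(|b-\hat b|^2+\|\Gamma-\hat\Gamma\|^2)$ and $\hat e=0$. Theorem 3 gives $\int e\,d\mu\le C(\sqrt{\delta_1}+\eta)d$. Taking $\delta_1=\exp(-C/\varepsilon^4)$ proves (3) and (4). Under the reach condition, Theorem 3(b) allows $\delta_1=\varepsilon^4/C$.

*Part (b).* Now $b(x)$ is normal to $\mathcal M$ and $|b|\le K\sqrt d$. Let $y_0\in\mathcal M$ be a nearest point to $y$, so that $|x-y_0|\le2|x-y|$. By (2),
$$|\langle x-y,b(x)\rangle|\le K\sqrt d\,\operatorname{dist}(y,\mathcal M)+2K^2|x-y|^2 .$$
The symmetric bound holds for $\hat b(y)$. Thus (15) holds with
$$e=2\|\Gamma-\hat\Gamma\|^2+K\sqrt d\,\operatorname{dist}(\cdot,\hat{\mathcal M}),\qquad \hat e=K\sqrt d\,\operatorname{dist}(\cdot,\mathcal M).$$
By Theorem 3(b), both integrals in (16) are at most $C\delta_1d$. Take $\delta_1=\varepsilon^2/C$.

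In each case $\alpha\ge1/\delta$, so the stated noise level is admissible. ∎

## E Proof of Theorem 4

**Part (a).** Let $U$ be a point of $S$ nearest to $X\sim\mu$, and put $s=d/\mathbb E|X-U|^2$. Lemma 2 gives $\log N\ge\mathsf I(X;U)\ge\frac d2\log(s/K)-\frac d2$. Rearranging proves the claim.

For (b) and (c), draw $\mu$ from a prior, draw the sample, and draw $\mu'$ from the posterior, conditionally independently of $\mu$. Suppose the prior gives the class probability $1-o(1)$ as $d\to\infty$. An estimator with error $r$ and success probability $9/10$ is then within $r$ of both laws with probability at least $4/5-o(1)$. It therefore suffices to show that $W_1(\mu,\mu')>2r$ with probability $1-o(1)$. We work on the unit sphere and dilate by $\sqrt d$ at the end.

**Part (b).** Fix an integer $\ell\ge1$. Let $g\in\mathbb R^d\otimes(\mathbb R^{d+1})^{\otimes\ell}$ have independent standard Gaussian entries, and put
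$$F(x)=a\,d^{-1/2}g[x,\dots,x]\in\mathbb R^d,\qquad a=c_1\ell^{-4}.$$
A union bound over $1/(4\ell)$-nets of the $\ell+1$ unit spheres shows that the multilinear norm of $g$ is at most $C\ell\sqrt d$ with probability $1-o(1)$. For a small universal $c_1$, the first three derivatives of $F$ then have operator norm at most $1$ on the unit ball. Proposition 1 applies to $\Psi(x)=(x,F(x))$ with a universal constant. Let $\mu$ be the image of the uniform law under $\Psi$.

The sample reveals uniform points $x_1,\dots,x_N$ and the values $F(x_i)$. Suppose $N\le d^{\ell/4}/2$, and let $x$ be a fresh uniform point. With probability $1-o(1)$, all inner products between distinct points among $x,x_1,\dots,x_N$ are at most $d^{-1/4}$ in absolute value. By diagonal dominance, the Gram matrix of their $\ell$-th tensor powers is then at least $I/2$.

Given the sample and $x$, the coordinates of $F(x)$ are therefore independent Gaussians of variance at least $a^2/(2d)$. A posterior copy $F'$ satisfies $|F(x)-F'(x)|\ge a/2$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this bound holds on at least half of the sphere.

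Since $F'$ is $1$-Lipschitz with probability $1-o(1)$, the distance from $\Psi(x)$ to the graph of $F'$ is at least $|F(x)-F'(x)|/2$. Hence $W_1(\mu,\mu')\ge a/8$. Choosing the largest $\ell$ with $\varepsilon\le a/20$ proves (b).

**Part (c).** Choose points $z_{j,0},z_{j,1}\in\mathbb S^d$, $1\le j\le J$, at mutual distance at least $1$, with $J\ge e^{c_2d}$. Let $\chi:\mathbb R^{d+1}\to[0,1]$ have a fixed smooth radial profile, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/4$. For uniform $\omega\in\{0,1\}^J$, let $\mu_\omega$ have density proportional to
$$\exp\Big(\lambda d\sum_j\chi(x-z_{j,\omega_j})\Big)$$
with respect to the uniform law $\sigma$. The bumps have disjoint supports, so the drift is bounded by $Cd$ and is $Cd$-Lipschitz, with $C$ depending on $\lambda$. After dilation, all the regularity conditions hold.

A cap of radius $1/8$ has measure at least $c_3^d$. For a large universal $\lambda$ we thus have $\int(e^{\lambda d\chi(x-z)}-1)\,d\sigma\ge1$. It follows that
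$$\mu_\omega=(1-Jw)\sigma+w\sum_j\nu_{j,\omega_j},\qquad w\ge1/(2J),$$
where $\nu_{j,i}$ is a probability measure supported within distance $1/4$ of $z_{j,i}$, and $w$ does not depend on $\omega$.

Reveal the mixture component of each sample, which can only help the estimator. If $N\le J/2$, at least $J/2$ bits remain independent and uniform. A posterior copy $\omega'$ therefore differs from $\omega$ in at least $J/8$ positions with probability $1-o(1)$. The $1$-Lipschitz test function
$$\sum_{j:\,\omega_j\ne\omega_j'}\Big(\tfrac14-\operatorname{dist}\big(x,B(z_{j,\omega_j},\tfrac14)\big)\Big)_+$$
then gives $W_1(\mu_\omega,\mu_{\omega'})\ge1/64$. ∎

## F Proof of Theorem 5

**Proof outline.** We build subtori of $\mathbb T^{2d}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, from a sparse integer matrix. Sparsity gives fast mixing. Expansion makes a randomly reflected and translated subtorus look like the full torus to any fixed query.

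### F.1 Construction

Take a bipartite expander of bounded degree with $2d$ left vertices and $d$ right vertices, in which every nonempty set of at most $w=\lfloor c_0d\rfloor$ left vertices has a neighbour adjacent to exactly one of them. Random biregular graphs of sufficiently large constant degree have this property (see Sipser and Spielman, 1996). Its $2d\times d$ adjacency matrix has bounded operator norm, and any $w$ of its rows are linearly independent.

Keep a maximal independent set of its columns, and append coordinate vectors until the rank is $d$. This gives $A\in\mathbb Z^{2d\times d}$ of rank $d$, with $\|A\|_{\rm op}\le a$ for a universal $a$, and with any $w$ rows independent.

Let $S$ be a uniform diagonal sign matrix, and let $u$ be independent and uniform on $\mathbb T^{2d}$. Let $\mu_{S,u}$ be the law of $u+SA\theta$, for $\theta$ uniform on $\mathbb T^d$. It is the uniform law on a flat $d$-torus. It is also an $a$-Lipschitz image of a product of unit circles, so it satisfies Assumption 1(ii) with constant $a^2$.

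Embed $\mathbb T^{2d}$ in $\mathbb R^{4d}$ as a product of unit circles. Let the columns of $O(x)$ be their unit tangent vectors, and let $\Pi$ project onto the range of $A$. Then
$$\Gamma(x)=O(x)\,S\Pi S\,O(x)^\top,\qquad b(x)=-(\Pi_{ii}\,x^{(i)})_{i\le2d},$$
where $x^{(i)}\in\mathbb R^2$ is the $i$-th block of $x$. Since $\|O(x)-O(y)\|=|x-y|$, we have $\mu_{S,u}\in\mathcal C_{\rm Lip}(K_0)$ for a universal $K_0$.

### F.2 Queries reveal nothing

For every nonzero $k\in\mathbb Z^{2d}$,
$$\mathbb P(A^\top Sk=0)\le2^{-w}.$$
Indeed, the event is impossible if $k$ has at most $w$ nonzero entries. Otherwise, fix all signs except those at $w$ of these entries. By independence of the corresponding rows, at most one choice of the remaining signs works.

Let $f$ be a query, restricted to $\mathbb T^{2d}$, with Fourier coefficients $\hat f(k)$. Parseval's identity in $u$ gives
$$\mathbb E\Big|\int f\,d\mu_{S,u}-\hat f(0)\Big|^2=\sum_{k\ne0}|\hat f(k)|^2\,\mathbb P(A^\top Sk=0)\le2^{-w}.$$

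Consider the reference run in which every query $f$ receives the answer $\hat f(0)$. Its queries and its output $\hat\Gamma$ are independent of $(S,u)$. By Chebyshev's inequality, all its answers are admissible with probability at least $1-e^{3cd}2^{-w}$. This is $1-o(1)$ for small $c$. An oracle that answers $\hat f(0)$ whenever admissible reproduces the reference run on this event.

### F.3 The output is inaccurate

We have $\Pi\succeq AA^\top/a^2$, and no row of $A$ vanishes. Thus $\Pi_{ii}\ge a^{-2}$, and
$$\sum_{i\ne j}\Pi_{ij}^2=\sum_i\Pi_{ii}(1-\Pi_{ii})\ge d/a^2 .$$
For an independent copy $S'$, put $t_i=S_{ii}S'_{ii}$. Then
$$\|S\Pi S-S'\Pi S'\|^2=2\sum_{i\ne j}\Pi_{ij}^2(1-t_it_j).$$
This has mean at least $2d/a^2$ and variance at most $8d$. It is therefore below $d/a^2$ with probability $O(1/d)$.

By the triangle inequality, for each fixed $x$ and each fixed matrix $\hat\Gamma(x)$,
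$$\mathbb P_S\big(\|\hat\Gamma(x)-O(x)S\Pi SO(x)^\top\|^2<d/(4a^2)\big)=O(d^{-1/2}).$$
After averaging over $u$, a point drawn from $\mu_{S,u}$ is uniform on $\mathbb T^{2d}$ and independent of $S$. Fubini's theorem and Markov's inequality show that the reference output satisfies
$$\int\|\hat\Gamma-\Gamma\|^2d\mu_{S,u}\ge d/(8a^2)$$
with probability $1-o(1)$. The same holds for the actual output. Some fixed pair $(S,u)$ therefore gives failure probability at least $1/2$. ∎
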